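# ALMOST ANY THREE ILLUMINATIONS SUFFICE FOR PHASELESS SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

In phaseless super-resolution, a sparse signal is multiplied by several masks, and only the magnitudes of the lowest Fourier coefficients are recorded. Salehi, Jaganathan and Hassibi showed that masks can be produced by switching on several coherent sources, and that a convex program recovers the signal from five particular masks of this kind. We ask which other illuminations work, and classify them. Unless the masks are degenerate in one of three explicit ways, the same program recovers $k$ separated, spread-out spikes with Gaussian amplitudes with probability at least $1-Ce^{-ck}$. In the degenerate cases, its constraints almost surely leave the phases undetermined. In particular, almost any three excitations of sources with co-prime offsets succeed, while almost any two fail on scenes with many spikes. Two of the five original masks can be dropped, even when the sources are spread over the aperture up to a logarithmic factor.

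**Index Terms:** super-resolution, phase retrieval, semidefinite relaxation, mask design, rigidity.

## 1. Introduction

An array of intensity detectors loses both the high frequencies of a scene and the phases of the frequencies it keeps. Jaganathan et al. [2] showed that three masks and a semidefinite program make up for both losses when the scene consists of separated spikes. Cho et al. [3] extended this to spikes off the grid. Those masks are hard to build, so Salehi, Jaganathan and Hassibi [1] replaced them by five masks generated by three sources at co-prime offsets.

All these designs use the polarization device of [4]. An unmasked exposure and a pair of exposures in quadrature reveal products $y[m]\overline{y[m+l]}$ of Fourier coefficients by linear algebra. Sources with arbitrary positions and gains, however, generate an arbitrary trigonometric polynomial as a mask. **Which sets of such masks allow the convex program to recover the phase?** We show that, for typical scenes, no special design is needed. The only obstructions are having fewer than three masks, a translation symmetry, and a mirror symmetry.

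For less structured masks, earlier guarantees need more data. Huang and Li [6] use $O(\log N)$ random masks and the whole spectrum of a signal of length $N$. The closest result is [7, Theorems IV.1 and IV.2], on the short-time Fourier transform. It uses at least four modulations of one window, and it starts from samples that are known in advance or exposed by zero padding. A low-pass band offers no such starting point. We prove that a random signal supplies its own.

Several tools come from rigidity theory. Lemma 4.4 is a phase retrieval analogue of a theorem of Connelly, Gortler and Theran [9], and the first step of its proof adapts the degree argument of Gortler, Healy and Thurston [8]. Lemma 4.2 is the trilateration argument from sensor network localization [10]. Section 5 uses the growing droplets of bootstrap percolation [11].

Section 2 states the results, and Section 3 applies them. Sections 4 and 5 contain the proofs. One general lemma is proved in Section 6.

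## 2. Main Result

For $x\in\mathbb C^N$, let $y[m]=f_m^*x=\sum_t x[t]e^{2\pi imt/N}$, and let $D=\operatorname{diag}(e^{2\pi it/N})$. A nonzero Laurent polynomial $h(z)=\sum_s h[s]z^s$ defines the mask $h(D)$. The transform of the masked signal is
$$(hy)[m]=\sum_s h[s]\,y[m+s].$$
We use masks $h_1,\dots,h_R$ with exponents in $[-L,L]$, where $L\ge1$, and observe $Z[m,r]=|(h_ry)[m]|^2$ for $|m|\le K$. Throughout, $N>2(K+L)$. The program of [1] is
$$
\begin{aligned}
\text{minimize}\quad&\|X\|_1=\textstyle\sum_{s,t}|X[s,t]|\\
\text{subject to}\quad&f_m^*h_r(D)Xh_r(D)^*f_m=Z[m,r]\quad(|m|\le K,\ 1\le r\le R),\\
&X\succeq0 .
\end{aligned}\tag{1}
$$
It is shown in [1] that (1) recovers every sufficiently separated signal whose low-frequency coefficients are nonzero, using the masks
$$1,\qquad 1+z^{l_1},\qquad 1-iz^{l_1},\qquad 1+z^{l_2},\qquad 1-iz^{l_2},\tag{2}$$
where $\gcd(l_1,l_2)=1$ and $|l_1|+|l_2|\le2K$.

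### 2.1. Contribution

Multiplying a mask by a monomial only rescales and shifts its measurements. The *normal form* $h^\circ$ is the unique polynomial $cz^jh$ with constant term $1$. We call a polynomial with constant term $1$ *normalized*. A factor common to all masks merely reweights the scene, so we assume that the $h_r^\circ$ have no common zero.

The masks are **degenerate** if at least one of the following holds:

- **(a)** There are at most two distinct polynomials among the $h_r^\circ$.
- **(b)** For some $q\ge2$, every $h_r^\circ$ is a polynomial in $z^q$.
- **(c)** For some $\omega$ with $|\omega|=1$, every $h_r^\circ(\omega z)$ has real coefficients.

Put $K'=K-3L$. We say that the constraints *determine the phases* if every feasible $X$ satisfies
$$f_m^*Xf_{m'}=y[m]\overline{y[m']}\qquad(|m|,|m'|\le K').$$

**Theorem 2.1.** *Fix masks whose normal forms have no common zero, and fix $B\ge1$. Let $K'\ge128$, and let $x$ have a support $T$ of size $k$ such that:*

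1. *distinct points of $T$ are at wrap-around distance at least $2N/K'$;*
2. *every arc of length $\theta N$ contains at most $B(\theta k+\sqrt k)$ points of $T$;*
3. *the amplitudes $x[t]$, $t\in T$, are i.i.d. circular complex Gaussians.*

*Then the following hold, with $C,c>0$ depending only on the masks and $B$.*

*(i) If the masks are not degenerate, then with probability at least $1-Ce^{-ck}$ the constraints determine the phases and $xx^*$ is the unique optimizer of (1).*

*(ii) If the masks are degenerate and $k>2L$, then almost surely the constraints do not determine the phases.*

*(iii) Suppose $R=2$, and that $h_1^\circ,h_2^\circ$ have equal degree and leading coefficients with non-real ratio. If $k\ge K^{3/4}$, then with probability at least $1-C/K$ the matrix $xx^*$ is not an optimizer of (1).*

Condition 1 is the separation used in [5] when phases are measured, with $K'$ in place of $K$. Condition 2 excludes scenes squeezed into a vanishing sector. It follows from Condition 1 when $k\ge K/(2B)$.

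Theorem 2.1 treats fixed masks, and its constants are not explicit. For masks of the type (2), the sources may also move apart as the array grows. Define the coherence of the support by
$$\mu=\max_{0<m\le2K}\Big|\frac1k\sum_{t\in T}e^{2\pi imt/N}\Big|.$$

**Theorem 2.2.** *Let $l_1,l_2$ be co-prime positive integers, and put $\ell=l_1+l_2$. Use the masks*
$$1,\qquad1+\alpha z^{l_1},\qquad1+\beta z^{l_2},\tag{3}$$
*where $|\alpha|=|\beta|=1$ and $\alpha^{l_2}\bar\beta^{\,l_1}\notin\mathbb R$. Suppose that $K\ge128$, that $T$ has separation at least $2N/K$, and that Condition 3 holds. Then $xx^*$ is the unique optimizer of (1) with probability at least*
$$1-C\ell\exp\big(-c\min\{\ell,\ K/\ell,\ \mu^{-1/2}\}\big),$$
*where $C,c>0$ are absolute constants.*

Thus, if $\mu=o(\log^{-2}K)$, the failure probability tends to zero whenever $\ell\to\infty$ and $\ell\le c'K/\log K$, for a small absolute constant $c'$.

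**Remark.** The probability in (i) cannot be replaced by one. Take the masks $1$, $1-iz^2$, $1+z^3$, and let $Y[m,m']=f_m^*Xf_{m'}$. The constraints involve only $Y[m,m]$, $\operatorname{Im}Y[m,m+2]$ and $\operatorname{Re}Y[m,m+3]$. For a unit spike at $N/4$, these agree with the identity matrix. Every nearby scene therefore admits a positive definite feasible $Y$.

All our results concern noiseless data. Outside case (iii), we do not decide whether the objective in (1) can make up for degenerate masks.

## 3. Applications

### 3.1. Phaseless Direction of Arrival Estimation

In the array model of [1], a transmitter with complex gain $a$, offset by $l$ half-wavelengths, contributes the term $az^l$ to the mask. Take any two or more transmitters whose mutual offsets have greatest common divisor $1$. Almost every triple of gain vectors gives non-degenerate masks with no common zero, so Theorem 2.1(i) applies. Almost every pair falls under (iii). For generic gains and $k\ge K^{3/4}$, the program therefore needs exactly three transmissions.

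The masks (3) need only on/off switching. Since $l_1$ and $l_2$ are co-prime, they satisfy (c) exactly when $\alpha^{l_2}\bar\beta^{\,l_1}$ is real. Three transmitters in phase cannot tell a scene from its mirror image, but almost any known phase mismatch removes this ambiguity.

Among the masks (2), it is enough to keep $1$, $1+z^{l_1}$ and $1-iz^{l_2}$, labelled so that $l_1$ is odd.

### 3.2. Coherent Diffraction Imaging

A superposition of tilted plane waves gives a probe $h$. Suppose it has at least two terms and that $h^\circ$ is not a polynomial in $z^q$ for any $q\ge2$. Displacing the probe sideways gives the masks $h(\zeta_rz)$, with $|\zeta_r|=1$.

For almost every three displacements, the normal forms are distinct and have no common zero. Condition (c) would force $(\zeta_1/\zeta_2)^s$ to be real for some $s\ge1$, so it also fails. Hence three generic positions of any such probe suffice, with no unmasked exposure.

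## 4. Proof of Theorem 2.1

The proof of (i) has three steps. First, we find an open set of short blocks of Fourier coefficients on which the constraints force rank one. Second, we show that the signal contains such a block. Third, rank one spreads from that block to the whole band.

Scale the amplitudes to have variance $1/k$. Write a feasible matrix as $X=VV^*$ and put $v[m]=f_m^*V$. The constraints become $\|(h_rv)[m]\|=|(h_ry)[m]|$.

We use two elementary facts.

- If complex linear forms $a,b$ are independent over $\mathbb R$, then $\operatorname{Im}(\bar ab)$ is a nonzero real polynomial. This is clear if they are independent over $\mathbb C$. Otherwise $b$ is a non-real multiple of $a$.
- Any $w\le k$ consecutive entries of the random sequence $y$ have a joint density, by the Vandermonde determinant.

The masks are assumed non-degenerate until Section 4.5.

### 4.1. Propagation

Reversing the index $m$ replaces a normalized polynomial $g$ by its *reversal* $(g(1/z))^\circ$. This preserves all our assumptions on the masks.

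**Lemma 4.1.** *There is a finite set $\mathcal H\supseteq\{h_r^\circ\}$ of normalized polynomials of degree at most $2L$ with the following properties. Neither $\mathcal H$ nor its set of reversals lies on a real affine line. Every feasible $X$ satisfies*
$$\|(gv)[m]\|=|(gy)[m]|\tag{4}$$
*whenever $g\in\mathcal H$ and $[m,m+\deg g]\subseteq[-K',K']$.*

*Proof.* For $g=h_r^\circ$, (4) holds for all $|m|\le K-L$. Suppose these polynomials are collinear, say $h_r^\circ=h+t_ru$ with $t_r$ real. Then $u=cz^ju^\circ$ with $1\le j\le2L$.

For $g=h+tu$, the squares of the two sides of (4) are quadratics in $t$. They agree at three values, since (a) fails. Their leading coefficients therefore agree, which gives (4) for $g=u^\circ$ and $|m|\le K'$.

If $u^\circ=h+t_0u$ were on the same line, then $h_r^\circ=u^\circ\,(1+(t_r-t_0)cz^j)$ for all $r$. There is no common zero, so $u^\circ=1$, and then (c) holds. Thus $u^\circ$ is off the line, and we add it to the family. Apply the same argument to the reversed masks. ∎

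Let $J$ be an interval and $y\in\mathbb C^J$. A *copy* of $y$ is a sequence of complex vectors $(v[m])_{m\in J}$ that satisfies (4) whenever $g\in\mathcal H$ and $[m,m+\deg g]\subseteq J$. It is *scalar* if the vectors are one-dimensional. It is *trivial* on a set if $v[m]=y[m]e$ there, for a single unit vector $e$.

**Lemma 4.2.** *Suppose that every block of $2L$ consecutive entries of $y$ avoids a certain fixed null set. Then any copy that is trivial on $2L$ consecutive indices is trivial on $J$.*

*Proof.* Choose non-collinear $g_1,g_2,g_3\in\mathcal H$, and put
$$c_j=y[m]-(g_jy)[m].$$
These three points depend only on $y[m+1],\dots,y[m+2L]$. Outside a null set, they are not collinear in $\mathbb C$.

Suppose the copy is trivial on those indices, and write $v[m]=\zeta e+v^\perp$ with $v^\perp\perp e$. Then
$$|\zeta-c_j|^2+\|v^\perp\|^2=|y[m]-c_j|^2\qquad(j=1,2,3).$$
Subtracting shows that $\zeta-y[m]$ is orthogonal in $\mathbb R^2$ to $c_2-c_1$ and $c_3-c_1$. Hence $\zeta=y[m]$ and $v^\perp=0$. This extends triviality to the left. The reversals extend it to the right. ∎

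### 4.2. A Euclidean algorithm for masks

**Lemma 4.3.** *For some $w\ge2L$, almost every $y\in\mathbb C^w$ has only trivial scalar copies.*

*Proof.* Call a Laurent polynomial $g$ *visible* if there is a number $b(g)$ with the following property. For every $n$ and almost every $y\in\mathbb C^n$, each scalar copy $y'$ satisfies $|(gy')[m]|=|(gy)[m]|$ at all but at most $b(g)$ of the positions where these are defined. Members of $\mathcal H$ are visible, and so are monomial multiples of visible polynomials.

*Step 1: real linear combinations of two distinct normalized visible polynomials $g_1,g_2$ are visible.*

Choose $g_3\in\mathcal H$ off the line through $g_1$ and $g_2$. Let $\mathbb F$ be the field generated by the real and imaginary parts of their coefficients. For almost every $y\in\mathbb C^n$, the $2n$ real coordinates of $y$ are algebraically independent over $\mathbb F$, and the three visibility bounds hold. Fix such a $y$ and any scalar copy $y'$.

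Let $\mathbb F_m$ be generated over $\mathbb F$ by the real coordinates of $y[j]$ and $y'[j]$ for $m\le j\le n$. Let $\tau_m$ be the transcendence degree of $\mathbb F_m$ over $\mathbb F_{m+1}$. Then
$$\tau_m\le4,\qquad\sum_{m=1}^n\tau_m\ge2n.\tag{5}$$
Call $m$ *regular* if $|(g_jy')[m]|$ and $|(g_jy)[m]|$ are defined and equal for $j=1,2,3$. At most $b$ positions are irregular, where $b$ does not depend on $n$, $y$ or $y'$.

At a regular $m$, define $c_j$ as in Lemma 4.2, and define $c_j'$ likewise from $y'$. View them as points of $\mathbb R^2$. Their coordinates lie in $\mathbb F_{m+1}$. Let $A$ be the matrix with rows $c_2-c_1$ and $c_3-c_1$, and define $A'$ likewise. By algebraic independence, $A$ is invertible.

Put $p=y[m]-c_1$ and $p'=y'[m]-c_1'$. The three equalities become
$$|p|=|p'|,\qquad Ap=A'p'+\delta,$$
where $\delta$ has coordinates in $\mathbb F_{m+1}$. Thus $\mathbb F_m=\mathbb F_{m+1}(p')$, and $\tau_m\le2$.

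If $\tau_m=2$, the equation $|A^{-1}(A'p'+\delta)|^2=|p'|^2$ must be a polynomial identity in $p'$. Then $\delta=0$, and $O=A^{-1}A'$ is orthogonal. It follows that $p=Op'$ and $c_j-c_1=O(c_j'-c_1')$, so
$$(g_jy)[m]=O\,(g_jy')[m]\qquad(j=1,2,3).$$
At such a position, every real combination of the $g_j$ has the same modulus on $y$ and on $y'$. By (5), at most $2b$ regular positions have $\tau_m<2$. This proves Step 1.

*Step 2: the constant $1$ is visible.*

Let $f\ne g$ be normalized and visible, with $\deg f\ge\deg g$. Replace $f$ by $(f-g)^\circ$. This preserves visibility and the greatest common divisor. It lowers the degree, because $f-g$ has no constant term. Repeating the step shows that $\gcd(f,g)$ is visible. The $h_r^\circ$ have no common zero, so $1$ is visible.

*Step 3: there are visible polynomials $1+az$ and $1+a'z$ with $a'/a\notin\mathbb R$.*

Let $g$ be a nonconstant normalized visible polynomial of least degree $d$. Then $(g-1)^\circ$ is visible and has lower degree, so $g=1+az^d$. By Step 1, $1+taz^d$ is visible for every real $t$. For any other normalized visible $f$, the polynomials
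$$f_t=(f-1-taz^d)^\circ\qquad(t\in\mathbb R)$$
are visible and have degree less than $\deg f$.

Suppose $d\ge2$. Since (b) fails, we can choose such an $f\notin\mathbb C[z^d]$ of least degree. Then $f_t\in\mathbb C[z^d]$, so all exponents of $f-1-taz^d$ are congruent modulo $d$. For a suitable $t$, one of them equals $d$. This forces $f\in\mathbb C[z^d]$, a contradiction. Hence $d=1$.

Since (c) fails, there is a visible $f=1+\sum_{j\ge1}\phi_j(az)^j$ with some $\phi_j$ non-real. Choose one of least degree. Each $f_t$ is then a real polynomial in $az$. So for each $t$, the numbers $\phi_1-t,\phi_2,\phi_3,\dots$ lie on one line through the origin of $\mathbb C$.

If some $\phi_j$ with $j\ge2$ were nonzero, this line would not depend on $t$. It would then be $\mathbb R$, contrary to the choice of $f$. Thus $f=1+\phi_1az$ with $\phi_1\notin\mathbb R$.

*Conclusion.* Take $w$ large. For almost every $y\in\mathbb C^w$, each scalar copy has a run of $2L$ positions with no exception for $1$, $1+az$ or $1+a'z$. Within this run,
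$$|y'[m]|=|y[m]|\ne0,\qquad y'[m+1]\overline{y'[m]}=y[m+1]\overline{y[m]}.$$
So $y'$ is trivial on the run, and Lemma 4.2 applies. ∎

### 4.3. Finding a starting block

The next lemma passes from scalar copies to all copies. Its proof is in Section 6.

**Lemma 4.4.** *Let $a_1,\dots,a_M\in\mathbb C^n$. Suppose that almost every $y\in\mathbb C^n$ is determined, up to a global phase, by the numbers $|a_j^*y|$. Then, for all $y$ in some nonempty open set, $yy^*$ is the only $Y\succeq0$ with $a_j^*Ya_j=|a_j^*y|^2$ for all $j$.*

This open set may be very small. The signal is nevertheless likely to visit it.

**Lemma 4.5.** *Assume Conditions 1–3, and let $U\subseteq\mathbb C^w$ be nonempty and open. There are $c,k_0>0$, depending only on $U$ and $B$, with the following property. If $k\ge k_0$ and $J\subseteq[-K',K']$ is an interval with $|J|\ge2w$, then*
$$\mathbb P\big(\text{no block of }w\text{ consecutive entries of }y|_J\text{ lies in }U\big)\le e^{-ck|J|/K'}.$$

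*Proof.* All blocks have the same covariance $\Sigma$, which has unit diagonal. Its least eigenvalue is the minimum of
$$\frac1k\sum_{t\in T}|P(e^{2\pi it/N})|^2$$
over polynomials $P$ of degree less than $w$ whose coefficient vector has norm one.

Write $P=a\prod_j(z-\zeta_j)$, with $\zeta_j=|\zeta_j|e^{2\pi i\theta_j}$. Then
$$|a|\prod_j(1+|\zeta_j|)\ge\max_{|z|=1}|P(z)|\ge1,\qquad|e^{2\pi i\theta}-\zeta_j|\ge(1+|\zeta_j|)\,|\sin\pi(\theta-\theta_j)|.$$
Let $\delta=1/(4wB)$. Outside the arcs of length $\delta$ centred at the $\theta_j$, we get $|P(e^{2\pi i\theta})|\ge\delta^w$. If $k\ge(4wB)^2$, Condition 2 shows that these arcs contain at most half of the points $t/N$. Thus $\Sigma\succeq\gamma I$ with $\gamma=\delta^{2w}/2$. Since $\det\Sigma\le1$, each block has density at least $\pi^{-w}e^{-\|\cdot\|^2/\gamma}$.

Let $G$ be the average of $\min\{1,\operatorname{dist}(\cdot,U^c)\}$ over the blocks in $J$. There are at least $|J|/2$ blocks. The density bound gives $\mathbb EG\ge p$, for some $p=p(U,B)>0$.

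The large sieve [12] states that, if the points $\theta_t$ are $\Delta$-separated modulo $1$, then
$$\sum_m\Big|\sum_t\xi_te^{2\pi im\theta_t}\Big|^2\le(n+\Delta^{-1})\|\xi\|^2$$
when $m$ runs over $n$ consecutive integers. By Condition 1, the map from the standard complex Gaussian vector $\xi=\sqrt k\,x|_T$ to $y|_{[-K',K']}$ has squared norm at most $3K'/k$.

Each entry lies in at most $w$ blocks. So $G$, as a function of $\xi$, has squared Lipschitz constant at most $6wK'/(k|J|)$. Gaussian concentration gives
$$\mathbb P(G=0)\le\exp\big(-p^2k|J|/(6wK')\big).\qquad∎$$

### 4.4. Proof of (i)

By increasing $C$, we may assume that $k$ is large. Then $K'\ge2k$ is also large.

Lemmas 4.3 and 4.4 give a nonempty open set $U\subseteq\mathbb C^w$ whose elements have only trivial copies. By Lemma 4.5, some block of $y|_{[-K',K']}$ lies in $U$ with probability at least $1-e^{-ck}$. Almost surely, Lemma 4.2 then makes every copy trivial on $[-K',K']$. By Lemma 4.1, the constraints determine the phases.

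We now use the interpolation result of [5, Section 2]. For $K'\ge128$, any unimodular values on a $2/K'$-separated subset of $\mathbb R/\mathbb Z$ are interpolated by a trigonometric polynomial of degree at most $K'$ whose modulus is less than $1$ elsewhere. This gives $q\in\operatorname{span}\{f_m:|m|\le K'\}$ with $q[t]=x[t]/|x[t]|$ on $T$ and $|q[t]|<1$ off $T$.

Every feasible $X$ therefore satisfies
$$\|X\|_1\ge q^*Xq=|q^*x|^2=\|xx^*\|_1.$$
Equality forces $X$ to vanish outside $T\times T$. The low-pass Fourier matrix is injective on vectors supported in $T$, so then $X=xx^*$. ∎

### 4.5. Proof of (ii) and (iii)

Let $F$ have rows $f_m^*$ for $|m|\le K+L$, so that $FF^*=NI$. Any $Y\succeq0$ on these indices equals $FXF^*$ for $X=F^*YF/N^2\succeq0$, and
$$\|X\|_1\le N\|X\|_F=\|Y\|_F.\tag{6}$$
It is therefore enough to construct suitable matrices $Y$.

*Part (ii).* In case (b), take $y'[m]=e^{2\pi im/q}y[m]$. In case (c), take $y'[m]=\omega^{2m}\overline{y[m]}$. These describe a translated and a mirrored scene, possibly off the grid. Each has the same measurements as $y$, and almost surely $y'[1]\overline{y'[0]}\ne y[1]\overline{y[0]}$.

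In case (a), normalize the measurements and remove repetitions. At most two of them have any given lowest index $m$. Their gradients with respect to $y[m]\in\mathbb R^2$ are the numbers $2(h_r^\circ y)[m]$, which are almost surely independent over $\mathbb R$. By triangularity, the Jacobian of the measurement map has full row rank, so the map is open at $y$. For small $\epsilon>0$, there is thus a $y_\epsilon$ for which the positive definite matrix $Y=y_\epsilon y_\epsilon^*+\epsilon I$ fits all the data.

*Part (iii).* Put $g_r=h_r^\circ$, with common degree $d$ and leading coefficients $\kappa_r$. Split a block of length $3d$ into thirds $(y_-,y_0,y_+)$. For orthonormal $e,e'$, we seek $\xi,\eta\in\mathbb C^d$ such that
$$v=(y_-e,\ \xi e+\eta e',\ y_+e')$$
satisfies the $4d$ real equations $\|(g_rv)[m]\|^2=|(g_ry)[m]|^2$, for $1\le m\le2d$ and $r=1,2$. If $y_0=0$, then $\xi=\eta=0$ is a solution. The Jacobian in $(\xi,\eta)$ at this solution is block triangular:

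- For $m\le d$, the equations involve only $\xi_1,\dots,\xi_m$ to first order. Their gradients in $\xi_m$ are $2\bar\kappa_r(g_ry)[m]$.
- For $m>d$, they involve only $\eta_{m-d},\dots,\eta_d$ to first order. Their gradients in $\eta_{m-d}$ are $2(g_ry)[m]$.

Since $\kappa_1/\kappa_2\notin\mathbb R$, each pair of gradients is independent for generic $y_-$ and $y_+$. To see this, test $y$ supported at $m$ in the first case, and at $m+d$ in the second. The implicit function theorem gives a nonempty open set $U\subseteq\mathbb C^{3d}$ of blocks that admit such a $v$, with $\xi$ and $\eta$ bounded.

We may assume that $K$ is large. Cut $[-K',K']$ into intervals of length between $K^{1/3}$ and $2K^{1/3}$. By Lemma 4.5 and Gaussian tail bounds, the following hold with probability at least $1-C/K$:

- every interval contains a block in $U$;
- $|y[m]|^2\le3\log K$ for $|m|\le K+L$;
- $\|x\|_1^2\ge k/2$.

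Choose one such block in each interval. Moving from left to right, set $v[m]=y[m]e$, and use each chosen block to switch from $e$ to a new unit vector orthogonal to all previous ones. A measurement that meets a middle third lies inside its block, so all measurements are matched.

The Gram matrix $Y$ has bandwidth $O(K^{1/3})$ and entries of size $O(\log K)$. By (6), there is a feasible $X$ with
$$\|X\|_1=O(K^{2/3}\log K)<k/2\le\|xx^*\|_1.\qquad∎$$

## 5. Proof of Theorem 2.2

Let $v[m]=f_m^*V$ for a feasible $X=VV^*$. For $p=(a,b)\in\mathbb Z^2$, put $m(p)=al_1+bl_2$. When $|m(p)|\le K$, define
$$y_p=\alpha^a\beta^b\,y[m(p)],\qquad v_p=\alpha^a\beta^b\,v[m(p)].$$
The constraints give $\|v_p\|=|y_p|$, and $\|v_p+v_q\|=|y_p+y_q|$ for lattice neighbours $p,q$. Viewed as real vectors, the two families have the same lengths and the same angles across edges.

Call a finite set $A\subseteq\mathbb Z^2$ *rigid* if these conditions within $A$ force $v_p=Oy_p$ on $A$, for some real-linear isometry $O$ defined on $\mathbb C$. Rigidity depends only on $(y_p)_{p\in A}$. When the values $y_p$ are pairwise independent over $\mathbb R$, three rules hold.

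1. A site with two neighbours in a rigid set can be added to it. Indeed, the projection of $v_p$ onto the plane $O\mathbb C$ must be $Oy_p$, which already has the full length of $v_p$.
2. Two rigid sets that share two sites have a rigid union.
3. Call a cycle *taut* if the arguments of its values lie in $(0,\pi/2)$ and increase along it, from some starting point in some direction. A taut cycle is rigid. The angle across its closing edge is the sum of the other angles, so the directions of the $v_p$ lie in order on one great-circle arc.

Consequently, a rigid rectangle grows by a full row or column if some unit square attached to that side is taut.

**Lemma 5.1.** *If the $y_p$ are i.i.d. circular Gaussians, an $s\times s$ box is rigid with probability at least $1-Ce^{-cs}$.*

*Proof.* We may assume that $s$ is large. Extend the variables to the positive quadrant. For $j\ge6$, let $\mathcal F_j$ consist of the squares
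$$\{j,j+1\}\times\{i,i+1\},\qquad1\le i\le j-2,\quad i\equiv2j\pmod4.$$
Let $\mathcal F_j'$ consist of their reflections in the diagonal. All these squares, over all $j$, are vertex-disjoint.

Stage $j$ succeeds if both $\mathcal F_j$ and $\mathcal F_j'$ contain a taut square. At stage $6$, we also require the boundary of $[1,6]^2$ to be taut. Stage $6$ has positive probability, since the two new arguments of each square can be placed between its two old ones.

The stages are independent, each has positive probability, and stage $j$ fails with probability at most $Ce^{-cj}$. If stages $6,\dots,j$ succeed, the rules show that $[1,j+1]^2$ is rigid.

Let $\tau=j+1$ if stage $j$ is the first to fail, and let $\tau=\infty$ if none fails. Then $\mathbb P(\tau=\infty)>0$ and $\mathbb P(\tau=j)\le Ce^{-cj}$. Hence $\mathbb E[e^{\theta\tau};\tau<\infty]<1$ for some $\theta>0$.

A failed attempt examines only $[1,\tau]^2$, so we can restart independently in the quadrant translated by $(\tau,\tau)$. Let $W$ be the total offset before the first attempt that never fails. Summing a geometric series gives $\mathbb Ee^{\theta W}<\infty$. So with probability at least $1-Ce^{-cs}$, we have $W\le s/2$, and $[W+1,s]^2$ is rigid.

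Except with probability $Cs^2e^{-cs}$, every $2\times\lfloor s/2\rfloor$ and every $\lfloor s/2\rfloor\times2$ rectangle in the box contains a taut square. The rigid square then grows to fill the box. ∎

Return to the actual signal, scaled so that $\mathbb E|y[m]|^2=1$. Put $s=\lfloor\frac14\min\{\ell,K/\ell,\mu^{-1/2}\}\rfloor$. We may assume that $s$ is large. Then $\mu<1$, so values $y_p,y_q$ with $m(p)\ne m(q)$ are almost surely independent over $\mathbb R$.

Consider a box $Q_p=p+\{0,\dots,s-1\}^2$ with $0\le m(p)<\ell$. On this box, $m(\cdot)$ takes values in $[0,K]$. It is injective there, because its kernel is generated by $(l_2,-l_1)$.

The values in the box have covariance $I+E$, with $\|E\|_F\le s^2\mu\le1/16$. Their likelihood ratio against i.i.d. Gaussians has second moment $\det(I-E^2)^{-1}\le2$. By Cauchy–Schwarz and Lemma 5.1, $Q_p$ fails to be rigid with probability at most $Ce^{-cs}$.

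Starting at $p_0=0$, step by $(1,0)$ if $m(p_j)<l_2$, and by $(0,-1)$ otherwise. Then $m(p_j)=jl_1\bmod\ell$ visits all of $0,\dots,\ell-1$, and $p_\ell=(l_2,-l_1)$. With probability at least $1-C\ell e^{-cs}$, all the boxes $Q_{p_0},\dots,Q_{p_\ell}$ are rigid. Consecutive boxes overlap, so they share one isometry $O$.

Translation by $p_\ell$ multiplies both $y_p$ and $v_p$ by the non-real number $\alpha^{l_2}\bar\beta^{\,l_1}$. So $O$ commutes with multiplication by this number, and is therefore complex-linear. Hence $v[m]=y[m]e$ for $0\le m<\ell$.

The argument of Rule 1 extends this to $[-K,K]$. We use the neighbours $m-l_1,m-l_2$ when moving right, and $m+l_1,m+l_2$ when moving left. The interpolation argument of Section 4.4, with $K$ in place of $K'$, completes the proof. ∎

## 6. Proof of Lemma 4.4

The hypothesis implies that the $a_j$ span $\mathbb C^n$. Define
$$\Phi(y)=(|a_j^*y|^2)_{j\le M},\qquad S(\lambda)=\sum_j\lambda_ja_ja_j^*\quad(\lambda\in\mathbb R^M).$$
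We will construct dual certificates $S(\lambda)\succeq0$ with kernel $\mathbb Cy$.

Let $\Omega$ be the set where the real differential $d\Phi_y$ has rank $2n-1$, so that its kernel is $\mathbb R\,iy$. This set is nonempty. Otherwise, the constant rank theorem would give fibres of dimension at least two on an open set, contrary to the hypothesis. The set $\Omega$ is the complement of the zero set of a real polynomial, and it is invariant under multiplication by nonzero complex numbers.

Since $\langle\lambda,d\Phi_y(u)\rangle=2\operatorname{Re}\,u^*S(\lambda)y$, the space
$$\Lambda_y=\{\lambda:S(\lambda)y=0\}$$
is the orthogonal complement of the range of $d\Phi_y$. The orthogonal projection $\Pi_y$ onto $\Lambda_y$ therefore depends smoothly on $y\in\Omega$.

*Step 1: a possibly indefinite matrix with one-dimensional kernel.*

Let $d$ be the minimum of $\dim_{\mathbb C}\ker S(\lambda)$ over $y\in\Omega$ and $\lambda\in\Lambda_y$. By continuity of $\Pi_y$, the minimum is attained for an open set of $y$. Choose a minimizing pair $(y,\lambda)$ such that $y$ is determined by $\Phi(y)$ up to phase. Put
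$$E=\ker S(\lambda),\qquad H=d\Phi_y(E).$$
Then $y\in E$ and $\dim_{\mathbb R}H=2d-1$. We claim that $\Phi(E)\subseteq H$.

Let $\nu\perp H$. Then $S(\nu)y\in E^\perp=\operatorname{range}S(\lambda)$, so $S(\nu)y+S(\lambda)u=0$ for some $u$. Put $y_t=y+tu$, and let $\lambda'$ be the derivative of $\Pi_{y_t}\lambda$ at $t=0$. Differentiating $S(\Pi_{y_t}\lambda)y_t=0$ shows that $\nu-\lambda'\in\Lambda_y$. Hence the curve
$$\lambda_t=\Pi_{y_t}\big(\lambda+t(\nu-\lambda')\big)\in\Lambda_{y_t}$$
starts at $\lambda$ with velocity $\nu$.

By minimality and semicontinuity, $\ker S(\lambda_t)$ has dimension exactly $d$ for small $t$. So each $\xi\in E$ extends to a smooth curve $\xi_t\in\ker S(\lambda_t)$. Differentiate $S(\lambda_t)\xi_t=0$ at $t=0$ and multiply by $\xi^*$. This gives $\langle\nu,\Phi(\xi)\rangle=\xi^*S(\nu)\xi=0$, which proves the claim.

Thus $\Psi([\xi])=\Phi(\xi)/\sum_j\Phi_j(\xi)$ maps the complex projective space $\mathbb P(E)$ smoothly into the affine space $\{\eta\in H:\sum_j\eta_j=1\}$. Both spaces have real dimension $2d-2$. The differential of $\Psi$ at $[y]$ is injective, because $y\in\Omega$. By the choice of $y$, the point $[y]$ is the only preimage of $\Psi([y])$. So $\Psi([y])$ is a regular value with exactly one preimage.

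Suppose $d\ge2$. The target is not compact, so there are also regular values with no preimage. But for a smooth map from a closed manifold to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values [13, §4]. This contradiction shows that $d=1$.

*Step 2: a positive semidefinite matrix with one-dimensional kernel.*

Choose $a=a_j$ with $a^*y\ne0$, and obtain $\rho_0$ from $\lambda$ by adding $1$ to its $j$th entry. The matrix $S(\rho_0)=S(\lambda)+aa^*$ is invertible. Indeed, if it annihilates $u$, pairing with $y$ gives $a^*u=0$. Then $u\in\ker S(\lambda)=\mathbb Cy$, so $u=0$. Moreover,
$$S(\rho_0)^{-1}a=y/(a^*y)\in\Omega.$$

The condition $\operatorname{adj}(S(\rho))\,a\in\Omega$ is the non-vanishing of a polynomial in $\rho\in\mathbb R^M$. It holds at $\rho_0$, so it holds for some $\rho$ whose entries are all positive. For this $\rho$, we have $S(\rho)\succ0$ and $y_\star=S(\rho)^{-1}a\in\Omega$. Define $\lambda_\star$ by subtracting $1/(a^*y_\star)$ from the $j$th entry of $\rho$, so that
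$$S(\lambda_\star)=S(\rho)-\frac{aa^*}{a^*S(\rho)^{-1}a}.$$
By Cauchy–Schwarz for the inner product defined by $S(\rho)$, this matrix is positive semidefinite with kernel $\mathbb Cy_\star$.

*Step 3: an open set.*

For $y$ near $y_\star$, the matrix $W_y=S(\Pi_y\lambda_\star)$ has $n-1$ positive eigenvalues and annihilates $y$. Hence $W_y\succeq0$, with kernel $\mathbb Cy$. If $Y\succeq0$ has the same measurements as $yy^*$, then
$$\operatorname{trace}(W_yY)=y^*W_yy=0.$$
So $Y$ is a multiple of $yy^*$, and any nonzero measurement shows that $Y=yy^*$. ∎
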